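# A Tight Sample Bound for Distribution-Aware Online Classifiers with Subquadratic Quantum Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Online classifiers such as Passive-Aggressive Mahalanobis (PAM) adapt to ellipsoidal data by storing a $d\times d$ matrix. We ask whether a much smaller quantum memory can take its place. Consider two Gaussian classes with known means, constant Mahalanobis separation, and an unknown common covariance of condition number $O(\kappa)$. Let $\kappa$ be large and $d\ge\kappa^C$, where $C$ is an absolute constant. We prove that every one-pass learner that receives classical examples and keeps at most $d^2/\kappa^C$ qubits needs $\Omega(d\sqrt\kappa)$ examples to beat random guessing by a constant. Its computation and the form of its predictions are unrestricted. A classical learner with $O(d\log d)$ bits matches this bound. We also obtain streams, linearly separable with high probability, on which PAM has a vanishing error rate while every learner with $d^{2-\delta}$ qubits has expected error rate at least 49%.

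## 1 Introduction

An online classifier sees each example once, so everything it knows about the data must fit in its memory. For spherical data a weight vector is enough. For ellipsoidal data, Nguyen, Chang and Hui [Nguyen *et al.*, 2011] proposed PAM, which also maintains a covariance matrix. They asked which data make this approach decisively better, and suggested a diagonal approximation to avoid its quadratic cost.

A quantum state is a much stronger candidate for replacing the matrix. A normalized covariance matrix is itself a state of $\lceil\log_2d\rceil$ qubits, and quantum memory saves exponential space in some streaming problems.

We show that it brings no such saving here. Suppose that $d\ge\kappa^C$ and that the learner keeps at most $d^2/\kappa^C$ qubits. For two Gaussian classes at Mahalanobis distance $\Theta(\Delta)$, with a suitable random covariance of condition number $O(\kappa)$, its error after $T$ classical examples is at least
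$$\frac12-O\!\left(\Delta\sqrt{\frac{1+T/d}{\sqrt\kappa}}\right)$$
(Theorem 1). For $\Delta=1$, a classical learner with $O(d\log d)$ bits reaches error $1/4$ after $O(d\sqrt\kappa)$ examples (Theorem 2). In this range, nearly $d^2$ qubits therefore save at most a constant factor in examples over nearly $d$ bits. Storing the matrix does help, as an analysis of PAM shows (Theorem 3).

The proof shows that the learner behaves like a Krylov method of degree $O(1+T/d)$. Arguments for classical memory usually condition on the memory's value, which a quantum memory does not have. Our substitute is an inequality for a state-weighted norm on observables (Lemma 3).

## 2 Related Work

PAM extends the Passive-Aggressive algorithms [Crammer *et al.*, 2006]. It is related to the Second-order Perceptron [Cesa-Bianchi *et al.*, 2005] and Confidence-Weighted learning [Dredze *et al.*, 2008]. Factored and sketched matrices reduce the cost of such methods [Ma *et al.*, 2010; Luo *et al.*, 2016].

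For classical memory, Raz [2016] proved a memory-sample tradeoff for parities. Sharan *et al.* [2019] proved one for isotropic regression at high precision, later sharpened in [OpenAI, 2026]. They also conjectured a polynomial dependence on the condition number for noiseless regression. Our problem is a classification counterpart of that question. Other classical bounds concern fixed data sets [Dagan *et al.*, 2019] or optimization oracles [Marsden *et al.*, 2022; Blanchard, 2024]. The rate $d\sqrt\kappa$ is, up to logarithms, that of accelerated stochastic gradient descent [Jain *et al.*, 2018]. Krylov lower bounds are known when access is restricted to matrix-vector products [Dereziński *et al.*, 2026].

Quantum algorithms can process a covariance as a state [Lloyd *et al.*, 2014], invert well-conditioned matrices in logarithmic space [Ta-Shma, 2013], and save exponential space on streams [Kallaugher *et al.*, 2024]. The closest quantum lower bound we know is that of Liu *et al.* [2023]: learning $n$-bit parities needs $\Omega(n^2)$ bits, $\Omega(n)$ qubits, or exponentially many examples. Our sample bound is only polynomial, but it holds against nearly quadratically many qubits.

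Several of our tools are borrowed. The weighted norm is the Kubo-Martin-Schwinger norm, whose supremum over states is the operator Hilbert space norm of Pisier [1996]. Lemma 3 combines a Schur test with the pretty good measurement [Hausladen and Wootters, 1994], which König and Terhal [2008] used against quantum storage. Time-ordered products occur in Oja's iteration [Oja, 1982] and in the estimators of Kong and Valiant [2018]. The process $Y_\lambda$ below is stochastic localization [Eldan, 2013].

## 3 Classification with Quantum Memory

### 3.1 Online Learning

In round $t$ the learner receives $x_t\in\mathbb R^d$, predicts a sign, and then sees $y_t$. Between rounds it keeps $M$ qubits, with classical bits counted as qubits. Within a round it may do anything.

Thus each round applies a quantum channel that depends measurably on $(t,x_t,y_t)$. In state $\rho$, the prediction has mean $\operatorname{tr}\rho F(x_t)$, where $F(x)$ is Hermitian, has norm at most one, and may depend on $t$. A free random string is allowed, since we can condition on it.

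Let $\mathcal P(\kappa,\Delta)$ consist of the distributions with $y$ uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(ya,\Sigma)$, where
$$\kappa^{-1}I\preceq\Sigma\preceq10I,\qquad \Delta^2\le a^T\Sigma^{-1}a\le4\Delta^2 .$$
The examples are independent, and the learner knows $a$ and $\kappa$.

**The hard covariance.** Let $W$ be a $d\times d$ standard Gaussian matrix, $A=W/\sqrt d$, and $\Sigma=AA^T+\sigma^2I$. Then
$$x_t=y_ta+n_t,\qquad n_t=Ag_t+\sigma\xi_t,$$
with independent standard Gaussian vectors $g_t,\xi_t$. We fix $y_1,\dots,y_T$ and regard the channel of round $t$ as a function of $n_t$. Its adjoint, which acts on observables, is denoted by $\Lambda_t$.

**Conventions.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\partial_{ij}=\partial/\partial W_{ij}$. Throughout Section 3, $L\ge2$ is an integer and
$$L^{-1}\le\sigma^2\le1,\qquad T\le Ld,\qquad d\le M\le d^2/L^{C_0},$$
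where $C_0$ is a large absolute constant. Put $\eta=\sqrt M/d$, so that $d^{-1/2}\le\eta\le L^{-C_0/2}$. The notation $\alpha\lesssim\beta$ means $\alpha\le L^{O(1)}\beta$, with an exponent independent of $C_0$.

An event is *negligible* if its probability is at most $e^{-\sqrt d}$. By Gaussian moment bounds and (7) below, every quantity that we truncate has fourth moment at most $\exp(L^{O(1)}\log d)$. Discarding a negligible event therefore changes its $L^2$ norm by at most $d^{-10}$, which all our bounds absorb.

### 3.2 Polynomials of the Covariance

Define Chebyshev polynomials by $U_{-1}=0$, $U_0=1$ and $xU_n=U_{n+1}+U_{n-1}$. Evaluate them at $\hat A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$.

For even $n$, let $E_n,E_n'$ be the diagonal blocks of $U_n(\hat A)$, and put $\tau_n=\operatorname{tr}E_n/d=\operatorname{tr}E'_n/d$. For odd $n$, let $K_n$ be the upper right block. Then $K_1=A$ and, for odd $n$,
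$$K_nA^T=AK_n^T=E_{n+1}+E_{n-1},\qquad E_{n+1}A=K_{n+2}+K_n. \tag{1}$$
For a matrix function $K$ of $W$, define
$$X(K)_{ip}=d^{-1/2}\sum_k\partial_{pk}K_{ik},\qquad K^+=KA^TA-K-X(K)A .$$

**Lemma 1 (Chebyshev Vectors).** *Outside a negligible event, $\|U_n(\hat A)\|\lesssim1$ for $n\le4L$, and $\|K_n^+-K_{n+2}\|\lesssim d^{-1/2}$ for odd $n\le2L$. For all fixed $a\in\mathbb R^d$ and real $\omega_0,\dots,\omega_{2L}$,*
$$\mathbb E\Big|\sum_n\omega_nU_n(\hat A)\binom a0\Big|^2\le2|a|^2\sum_n\omega_n^2. \tag{2}$$

*Proof.* The event $\|A\|>2+L^{-2}$ is negligible. On $[-2-L^{-2},2+L^{-2}]$ we have $|U_n|,|U_n'|\lesssim1$, which gives the first claim. If the eigenvalues are clipped to this interval, $\tau_n$ becomes $L^{O(1)}/d$-Lipschitz in $W$. Hence $|\tau_n-\mathbb E\tau_n|\le d^{-1/2}$ outside a negligible event.

Differentiating the generating function $(1-\theta\hat A+\theta^2)^{-1}$ gives
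$$\mathrm dK_n=\sum_{i,j\text{ even}}E_i\,\mathrm dA\,E'_j+\sum_{i,j\text{ odd}}K_i\,\mathrm dA^TK_j, \tag{3}$$
where $i+j=n-1$ in both sums. Therefore
$$X(K_n)=\sum_{i,j\text{ even}}\tau_jE_i+\frac1d\sum_{i,j\text{ odd}}K_iK_j^T .$$

Gaussian integration by parts gives $\mathbb EK_nA^T=\mathbb EX(K_n)$. Taking traces and using (1),
$$\mathbb E\tau_{n+1}=\sum_{i,j\text{ even},\ j\ge2}\mathbb E\tau_i\tau_j+O(L^{O(1)}/d).$$
The sum is empty for $n=1$. Otherwise it consists of $\mathbb E\tau_{n-1}$ and products of two traces of positive degree. If the earlier means of positive degree are at most $d^{-1/2}$ in absolute value, these products contribute $O(L/d)$. Induction gives $|\mathbb E\tau_j|\lesssim1/d$ for even $2\le j\le4L$.

It follows that $\|X(K_n)-E_{n-1}\|\lesssim d^{-1/2}$ outside a negligible event. By (1), $K_n^+-K_{n+2}=(E_{n-1}-X(K_n))A$, which proves the second claim.

Finally, $U_mU_n=U_{|m-n|}+U_{|m-n|+2}+\dots+U_{m+n}$, and $\mathbb EE_j=(\mathbb E\tau_j)I$ by rotation invariance. So the expected Gram matrix in (2) differs entrywise from $|a|^2I$ by at most $|a|^2L^{O(1)}/d$. ∎

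### 3.3 The Memory Inequality

For a state $\rho$ and a Hermitian operator $H$, put
$$|H|_\rho^2=\operatorname{tr}(\rho^{1/2}H\rho^{1/2}H).$$
For an array of operators, sum this over the entries. This is a Hilbert seminorm, and $|\operatorname{tr}\rho H|\le|H|_\rho\le\|H\|$.

We use the following monotonicity theorem [Uhlmann, 1977]. If $\Lambda$ is the adjoint of a channel $\Lambda^*$, then
$$|\Lambda H|_\rho\le|H|_{\Lambda^*\rho}. \tag{4}$$
We also use a form of the Cauchy-Schwarz inequality. If $U$ is a random array with entries in a Hilbert space, and $Q$ is a random real matrix acting on its indices, then
$$\mathbb EQQ^T\preceq cI\quad\Longrightarrow\quad|\mathbb EQU|^2\le c\,\mathbb E|U|^2. \tag{5}$$

A *field* is a smooth function of $W$ whose values are arrays of Hermitian operators on the memory, and whose derivatives grow at most polynomially. Let $Y_\lambda=\lambda W+B_\lambda$, where $B$ is an independent matrix Brownian motion. Define
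$$\|u\|_\lambda^2=\sup_{\rho(\cdot)}\mathbb E\,|u(W)|^2_{\rho(Y_\lambda)},$$
where the supremum is over measurable state-valued maps.

If a random state $\rho$ is independent of $W$ given $Y_\lambda$, then $\mathbb E|u|_\rho^2\le\|u\|^2_\lambda$. In particular, $\|u\|_\lambda$ is nondecreasing in $\lambda$. We put $\lambda_0=9L^2$ and use only $\lambda\le(L+2)\lambda_0$.

For a field $V$ with a matrix index $\alpha$, let
$$\delta_\mu V=\langle(1+\mu)W-Y_\mu,V\rangle-\sum_\alpha\partial_\alpha V_\alpha .$$
Here the bracket contracts $\alpha$ and leaves any other indices free.

**Lemma 2 (Integration by Parts).** *Fix a map $\rho(Y_\lambda)$ and write $[u]^2=\mathbb E|u|_\rho^2$. For $\mu\ge\lambda$,*
$$[\delta_\mu V]^2\le(1+\mu)[V]^2+[\nabla V]^2,\qquad[\nabla u]^2\le[u]\big(\sqrt{1+\lambda}\,[\nabla u]+[\nabla^2u]\big).$$

*Proof.* Condition on $(Y_s)_{s\le\mu}$. The seminorm is then fixed, and $W\sim\mathcal N(Y_\mu/(1+\mu),I/(1+\mu))$. For this law, $\delta_\mu$ is the adjoint of $\nabla$. In each orthonormal coordinate of the seminorm,
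$$\mathbb E(\delta_\mu V)^2=(1+\mu)\mathbb E|V|^2+\mathbb E\sum_{\alpha,\beta}\partial_\alpha V_\beta\,\partial_\beta V_\alpha .$$
This gives the first inequality. The second follows from $[\nabla u]^2\le[u]\,[\delta_\lambda\nabla u]$. ∎

The size of the memory enters only through the next lemma.

**Lemma 3 (Memory Inequality).** *Let $\rho$ be a random $M$-qubit state and $S$ a random real matrix, with $(\rho,S)$ independent of $W$ given $Y_\lambda$. Suppose that $S$ is independent of $Y_\lambda$ and $|S|\le d^2$. Suppose also that, for some $\gamma\ge1$ and every possible value $S'$ of $S$,*
$$\Pr(|\langle S,S'\rangle|>\gamma)\le2e^{-3M}.$$
*Then there is an event $\mathcal G$ with negligible complement such that every field $u$ satisfies*
$$\mathbb E\,\mathbf 1_{\mathcal G}|\langle S,u\rangle|_\rho^2\le2\gamma\|u\|_\lambda^2 .$$

*Proof.* Condition on $Y_\lambda$. Let $\bar\rho$ be the conditional mean of $\rho$, and restrict all operators to its support. Let $(\rho',S')$ be an independent copy of $(\rho,S)$, with expectation $\mathbb E'$. Put $\Pi'=\bar\rho^{-1/2}\rho'\bar\rho^{-1/2}$, so that $\Pi'\succeq0$ and $\mathbb E'\Pi'=I$.

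As a function of $S$, the trace of $\mathbb E'[\mathbf 1\{|\langle S,S'\rangle|>\gamma\}\Pi']$ has mean at most $2^{M+1}e^{-3M}$. Let $\mathcal G$ be the event that this trace is at most $d^{-4}$. Its complement is negligible by Markov's inequality. Replace $S$ by $S\mathbf 1_{\mathcal G}$, and likewise $S'$. Then every value of $S$ satisfies
$$\mathbb E'\big[|\langle S,S'\rangle|\,\Pi'\big]\preceq2\gamma I. \tag{6}$$

Let $\nu$ be the maximum of $\mathbb E|\langle S,H\rangle|_\rho^2/|H|_{\bar\rho}^2$ over nonzero constant Hermitian arrays $H=(H_\alpha)$. We may assume $\nu>0$. A maximizer satisfies
$$\nu\,\bar\rho^{1/2}H_\alpha\bar\rho^{1/2}=\mathbb E'\big[S'_\alpha\,\rho'^{1/2}\langle S',H\rangle\rho'^{1/2}\big].$$
Scale it so that $\operatorname{ess\,sup}\|\langle S,H\rangle\|=1$. Then $\rho'^{1/2}\langle S',H\rangle\rho'^{1/2}$ lies between $-\rho'$ and $\rho'$. Multiply the last display by $S_\alpha$, sum over $\alpha$, and conjugate by $\bar\rho^{-1/2}$. By (6),
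$$\pm\nu\langle S,H\rangle\preceq2\gamma I .$$
Hence $\nu\le2\gamma$. Apply this bound to $u(W)$, for each $W$ and each value of the free indices, and integrate. ∎

The choice of seminorm matters. Let $S$ be a standard Gaussian vector in $\mathbb R^{d^2}$, let $\rho$ be the pure state $S/|S|$, and let $H_\alpha=e_0e_\alpha^T+e_\alpha e_0^T$ for an extra basis vector $e_0$. With the ordinary second moment $\operatorname{tr}\rho H^2$, the ratio $\nu$ would be at least $d^2$, although the state has only $O(\log d)$ qubits.

### 3.4 Time-Ordered Products

Fix a measurable Hermitian function $F$ with $\|F\|\le1$. For $0\le t\le T$ and $0\le k\le L$, define
$$N_t=\frac{g_tg_t^T-I}{d},\qquad z_t^k=\sum_{t<t_1<\dots<t_k\le T}N_{t_1}\cdots N_{t_k}\,g_{T+1},$$
$$h_t^k(W)=\mathbb E\big[z_t^k\;\Lambda_{t+1}\cdots\Lambda_TF(n_{T+1})\mid W\big].$$
Here $z_t^0=g_{T+1}$, and we set $h_t^{-1}=0$. Each $h_t^k$ is a field with $d$ entries. Let
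$$b_k=\sqrt{(2T/d)^k/k!}\le e^L,\qquad\Psi(\lambda)=1+\max_{t,\,k,\,0\le r\le3}\|\nabla^rh_t^k\|_\lambda .$$

**Lemma 4 (Smoothness).** *For every $W$, every state $\rho$ and every $0\le r\le2L$,*
$$|\nabla^rh_t^k(W)|_\rho\le b_kL^{O(r)}. \tag{7}$$
*Moreover, $\Psi(\lambda)\lesssim1+\max_{t,k}\|h_t^k\|_\lambda$.*

*Proof.* The $N_t$ are independent and centered, with $\mathbb EN_t^2=(d+1)I/d^2$. Distinct products in $z_t^k$ are uncorrelated, so $\mathbb Ez_t^k(z_t^k)^T\preceq b_k^2I$.

Fix $G=[g_{t+1},\dots,g_{T+1}]$ and average $\Lambda_{t+1}\cdots\Lambda_TF$ over the $\xi$'s. The result is the standard Gaussian convolution of a function bounded by one, evaluated at $WG/(\sigma\sqrt d)$. By Bessel's inequality for Hermite polynomials, its $r$-th derivative has squared seminorm at most $r!\,(\|G\|^2/\sigma^2d)^r$. This has mean $L^{O(r)}$, so (5) gives (7).

For the second claim, fix a map $\rho(Y_\lambda)$ and put $\alpha_r=\max(1,[\nabla^rh_t^k])$. By Lemma 2, the ratios $q_r=\alpha_{r+1}/\alpha_r$ satisfy $q_{r+1}\ge q_r-\sqrt{1+\lambda}$. If $q_j\ge L\sqrt{1+\lambda}+q$ for some $j\le2$ and $q>0$, then $\alpha_{j+L}\ge q^L$. By (7), this forces $q\lesssim1$. Hence $q_0,q_1,q_2\lesssim1$. ∎

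For a matrix function $K$ and a field $u$ with $d$ entries, define
$$(D_Ku)_j=d^{-1/2}\sum_{i,l}K_{il}\,\partial_{ij}u_l .$$
Then $|D_Ku|_\rho\le d^{-1/2}|K|\,|\nabla u|_\rho\le\|K\|\,|\nabla u|_\rho$. The next lemma says that $D_A$ lengthens a time-ordered product by one factor.

**Lemma 5 (Time Order).** *For $k<L$, the field $e_t^k=D_Ah_t^k-h_t^{k+1}$ satisfies*
$$\|e_t^k\|_\lambda\lesssim\eta^{1/6}\Psi(\lambda+\lambda_0).$$

*Proof.* Write $\Psi=\Psi(\lambda+\lambda_0)$, $\mathbb E_W=\mathbb E[\,\cdot\mid W]$ and $P_su=\mathbb E_W\Lambda_su$.

*Step 1: an exact recursion.* By definition,
$$h_{s-1}^k=\mathbb E_W\Lambda_s(h_s^k+N_sh_s^{k-1}). \tag{8}$$
Let $Q$ be a polynomial matrix in $g=g_s$. On a function of $Ag$, the operator $d^{-1/2}\sum_iA_{ip}\partial_{ij}$ acts as $d^{-1}g_j\,\partial/\partial g_p$. Averaging over $\xi_s$ and integrating by parts in $g$ gives
$$D_A\mathbb E_W\Lambda_s(Qu)=\mathbb E_W\Lambda_s(D_{AQ}u+Q^\sharp u),\qquad Q^\sharp_{jl}=\frac1d\sum_p\Big(g_p-\frac{\partial}{\partial g_p}\Big)(g_jQ_{pl}).$$
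Direct calculation gives
$$I^\sharp=N_s,\qquad N_s^\sharp=\frac{(|g|^2-d-3)gg^T+I}{d^2}.$$
The latter matrix is centered, and $\mathbb E(N_s^\sharp)^2\preceq O(d^{-2})I$. Applying these identities to (8),
$$e_{s-1}^k=P_se_s^k+\mathbb E_W\Lambda_s\big(D_{AN_s}h_s^{k-1}+N_s^\sharp h_s^{k-1}\big). \tag{9}$$
At the last time, $e_T^k=0$ for $k\ge1$. The same integration by parts, with $g=g_{T+1}$, gives $e_T^0=d^{-1}\mathbb E_W[(|g|^2-d-1)gF]$. By (5), its seminorm is $O(d^{-1/2})$.

*Step 2: the weights.* Fix a map $\rho_t=\rho(Y_\lambda)$ and run the learner from it, so that $\rho_s=\Lambda_s^*\rho_{s-1}$. Write $[U]_s^2=\mathbb E|U|^2_{\rho_s}$. By Jensen's inequality and (4),
$$[\mathbb E_W\Lambda_{t+1}\cdots\Lambda_sU]_t\le[U]_s \tag{10}$$
for every array $U$ that depends on $W$ and on the Gaussian vectors of rounds $t+1,\dots,s$.

Let $G$ and $\Xi$ have columns $g_s$ and $\xi_s$ for $t<s\le T$. Outside a negligible event, $\|G\|^2\le9Ld$, and then $\Gamma=\lambda_0I-GG^T/(\sigma^2d)\succeq0$. With a fresh standard Gaussian matrix $B'$, put
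$$Y'=Y_\lambda+\frac{(AG+\sigma\Xi)G^T}{\sigma^2\sqrt d}+\big(W\Gamma+B'\Gamma^{1/2}\big).$$
On the negligible event, discard the examples and take $Y'=Y_{\lambda+\lambda_0}$.

Given $G$, the pair $(W,Y')$ has the law of $(W,Y_{\lambda+\lambda_0})$, so it is independent of $G$. As a function of $W$, the joint likelihood of $Y_\lambda$, the examples and the last summand is proportional to $\exp(\langle W,Y'\rangle-(\lambda+\lambda_0)|W|^2/2)$. Hence $(G,\rho_s)$ is independent of $W$ given $Y'$. In particular, $[u]_s\le\|u\|_{\lambda+\lambda_0}$, up to the negligible correction.

*Step 3: the total drift.* Stack all $h_s^i$ and $\nabla h_s^i$, for $i\le L$, into one field $Z_s$. Then $[Z_s]_s\lesssim\Psi$. Put
$$R_{s-1}=Z_{s-1}-P_sZ_s,\qquad v_s=[\Lambda_sZ_s-P_sZ_s]_{s-1}.$$
Differentiating (8) introduces the score $J_s=\xi_sg_s^T/(\sigma\sqrt d)$. Thus $R_{s-1}=\mathbb E_W[Q_s\Lambda_sZ_s]$, where the nonzero blocks of $Q_s$ apply $N_s$, tensor with $J_s$, or do both. These maps are centered, and $\|\mathbb EQ_sQ_s^T\|\lesssim1/d$. So (5) gives $[R_{s-1}]_{s-1}\lesssim v_s/\sqrt d$.

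By orthogonality and (4),
$$v_s^2\le[Z_s]_s^2-[Z_{s-1}-R_{s-1}]_{s-1}^2\le[Z_s]_s^2-[Z_{s-1}]_{s-1}^2+2[Z_{s-1}]_{s-1}[R_{s-1}]_{s-1}.$$
Summing and using $T\le Ld$ gives $\sum v_s^2\lesssim\Psi^2+\Psi(\sum v_s^2)^{1/2}$. Therefore
$$\sum_sv_s^2\lesssim\Psi^2,\qquad\sum_s[R_s]_s\lesssim\Psi. \tag{11}$$

*Step 4: summing the errors.* Unroll (9). By (5), (10) and (11), the terminal term and the $N_s^\sharp$ terms contribute
$$O\Big(d^{-1/2}+\sum_sv_s/d\Big)\lesssim d^{-1/2}\Psi .$$

For the remaining terms, write $D_{AS}u=\mathcal B(S,\nabla u)$. The map $\mathcal B$ is bilinear, and $|\mathcal B(S,\Phi)|_\rho\le d^{-1/2}\|A\|\,|S|\,|\Phi|_\rho$. Put $\Phi_s=\nabla h_s^{k-1}$ and $r_s=\Phi_s-P_{s+1}\Phi_{s+1}$, which is a part of $R_s$.

Divide $(t,T]$ into $O(L\eta^{-1/3})$ blocks of length at most $m=\lceil\eta^{1/3}d\rceil$. In a block $(b,b']$, let $S_s=N_{b+1}+\dots+N_s$. By summation by parts, the contribution of this block to $e_t^k$ is
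$$\mathbb E_W\Lambda_{t+1}\cdots\Lambda_{b'}\mathcal B(S_{b'},\Phi_{b'})+\sum_{b<s<b'}\mathbb E_W\Lambda_{t+1}\cdots\Lambda_s\mathcal B(S_s,r_s). \tag{12}$$
When $\|G\|^2\le9Ld$, we have $\|S_s\|\le9L$ and $|S_s|\lesssim\sqrt m$. By (10) and (11), the sums in (12), over all blocks together, contribute at most $L^{O(1)}\sqrt{m/d}\,\Psi\lesssim\eta^{1/6}\Psi$.

For the first term of (12), apply Lemma 3 with the observation $Y'$, the state $\rho_{b'}$ and $S=S_{b'}\mathbf 1\{\|G\|^2\le9Ld\}$. For a fixed value $S'$, the variable $\langle S_{b'},S'\rangle$ is a sum of at most $d^2$ independent centered $\chi_1^2$ variables, with weights at most $9L/d$ in absolute value. Since $M\le d^2$, Bernstein's inequality allows $\gamma=O(L\sqrt M)$. Hence
$$[\mathcal B(S_{b'},\Phi_{b'})]_{b'}\lesssim\sqrt{\gamma/d}\;\Psi\lesssim\eta^{1/2}\Psi .$$
Summing over the blocks gives $\eta^{1/6}\Psi$ again. ∎

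Iterating $D_A$ could lose a factor at every step. The next lemma avoids this loss by collapsing the iterates into a single derivative.

**Lemma 6 (Composition).** *For $h=h_t^k$ and odd $n\le2L$,*
$$\|D_{K_n}D_Ah-D_{K_{n+2}}h\|_\lambda\lesssim\eta^{1/2}\Psi(\lambda+1).$$

*Proof.* Write $K=K_n$ and $V^j_{pq}=d^{-1}\sum_{i,l}A_{pl}(\partial_{ij}h_l)K_{iq}$. We have
$$\langle W,V^j\rangle=(D_{KA^TA}h)_j,\qquad\sum_{p,q}\partial_{pq}(A_{pl}K_{iq})=\sqrt d\,\big(K+X(K)A\big)_{il}. \tag{13}$$
The product rule therefore gives
$$(D_KD_Ah)_j=(D_{K^+}h)_j-\delta_0V^j+d^{-3/2}\sum_{i,q}K_{iq}\partial_{iq}h_j .$$
The last term has norm $\lesssim\Psi(\lambda)/d$. By Lemma 1, replacing $K^+$ by $K_{n+2}$ costs $\lesssim\Psi(\lambda)/\sqrt d$. It remains to bound $\delta_0V$.

A map $\mathrm dW\mapsto Q\,\mathrm dA\,Q'$ has Hilbert-Schmidt norm $|Q||Q'|/\sqrt d$. Together with (3) and Lemma 1, this gives
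$$\|V\|_{\lambda+1}+\|\nabla V\|_{\lambda+1}\lesssim\Psi(\lambda+1)/d .$$

Fix a map $\rho(Y_\lambda)$ and put $S=(\lambda+1)Y_\lambda-\lambda Y_{\lambda+1}$. This matrix has independent $\mathcal N(0,\lambda(\lambda+1))$ entries and is independent of $(W,Y_{\lambda+1})$. Also
$$\delta_0V=(\lambda+1)\delta_\lambda V-\lambda\delta_{\lambda+1}V+\langle S,V\rangle .$$
By Lemma 2, the first two terms have norm $\lesssim\Psi(\lambda+1)/d$.

For the third, discard the negligible event $|S|>2(\lambda+1)d$. Given $Y_{\lambda+1}$, the pair $(\rho,S)$ is independent of $W$. By the Gaussian tail bound, Lemma 3 applies at level $\lambda+1$ with $\gamma\lesssim d\sqrt M$. So the third term has norm $\lesssim\sqrt\gamma\,\Psi(\lambda+1)/d\lesssim\eta^{1/2}\Psi(\lambda+1)$. ∎

### 3.5 Error Analysis

Let $\rho_0$ be the learner's initial state, and put $\bar h^k=\operatorname{tr}\rho_0h_0^k\in\mathbb R^d$.

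**Lemma 7 (Degree Bound).** *For every fixed $a\in\mathbb R^d$ and $0\le k<L$,*
$$|\mathbb E\langle\bar h^0,K_{2k+1}^Ta\rangle|\le(b_k+1/L)\,|a| .$$

*Proof.* We first bound $\Psi$. By the definition of $e_t^k$, its first two derivatives have $\|\cdot\|_\lambda$-norm $\lesssim\Psi(\lambda)$. Lemmas 2 and 5 then give
$$\|\nabla e_t^k\|_\lambda\lesssim\eta^{1/12}\Psi(\lambda+\lambda_0).$$
For $k\ge1$, start from $h_t^k=D_{K_1}h_t^{k-1}-e_t^{k-1}$. Repeatedly apply Lemma 6 and the identity
$$D_{K_n}h_t^{i+1}=D_{K_n}D_Ah_t^i-D_{K_n}e_t^i .$$
After at most $L$ steps,
$$\|h_t^k-D_{K_{2k-1}}h_t^0\|_\lambda\lesssim\eta^{1/12}\Psi(\lambda+\lambda_0).$$
Since $b_0=1$, (7) and Lemma 1 give $\|D_{K_{2k-1}}h_t^0\|_\lambda\lesssim1$. By Lemma 4, if $C_0$ is large enough,
$$\Psi(\lambda)\le L^{O(1)}+e^{-1}\Psi(\lambda+\lambda_0).$$
Apply this at $\lambda=\lambda_0,2\lambda_0,\dots,L\lambda_0$. Because (7) gives $\Psi\lesssim e^L$ at every level, we obtain $\Psi(\lambda_0)\lesssim1$.

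Consequently, in $L^2$, each $\bar h^i$ has norm $\lesssim1$, and $D_A\bar h^i-\bar h^{i+1}$ has norm $\lesssim\eta^{1/6}$. Integration by parts and the second identity in (13) give
$$\mathbb E\langle D_A\bar h^i,K_n^Ta\rangle=\mathbb E\langle\bar h^i,(K_n^+)^Ta\rangle .$$
Using this $k$ times, together with Lemma 1,
$$\big|\mathbb E\langle\bar h^0,K_{2k+1}^Ta\rangle-\mathbb E\langle\bar h^k,A^Ta\rangle\big|\lesssim\eta^{1/6}|a| .$$
For large $C_0$ this error is at most $|a|/L$. Finally, $|\bar h^k|\le b_k$ and $\mathbb E|A^Ta|^2=|a|^2$. ∎

**Theorem 1 (Quantum Memory Error Bound).** *There are absolute constants $C,C'$ such that the following holds for $\kappa\ge2$, $\Delta\ge1$ and $d\ge\kappa^C$. There is a prior on $\mathcal P(\kappa,\Delta)$, with a fixed vector $a$, under which every learner with at most $d^2/\kappa^C$ qubits satisfies*
$$\Pr(\hat y_{T+1}\ne y_{T+1})\ge\frac12-C'\Delta\sqrt{\frac{1+T/d}{\sqrt\kappa}}\qquad\text{for every }T\ge0 .$$

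*Proof.* Take $\sigma^2=1/\kappa$, $L=\lceil\kappa\rceil$ and any $a$ with $|a|^2=2\sigma\Delta^2$. Pad the memory so that $M\ge d$. We may assume $T\le d\sqrt\kappa$, since otherwise the bound is trivial. For large $C$, the conventions of Section 3.1 hold.

*The prior.* Let $m=\operatorname{tr}\Sigma^{-1}/d$. Integration by parts in $\operatorname{tr}(A^T\Sigma^{-1}A)/d=1-\sigma^2m$ gives
$$1-\sigma^2\mathbb Em=\sigma^2\mathbb Em^2-\mathbb E|\Sigma^{-1}A|^2/d^2 .$$
Both $m$ and $a^T\Sigma^{-1}a/|a|^2$ are $2\sigma^{-3}d^{-1/2}$-Lipschitz in $W$. By rotation invariance they have the same mean $\bar m$. Thus $\sigma^2(\bar m^2+\bar m)=1+O(L^{O(1)}/d)$, which implies $0.6\le\sigma\bar m\le1.1$.

By Gaussian concentration, the distribution belongs to $\mathcal P(\kappa,\Delta)$ outside a negligible event. Our prior is conditioned on this membership. The conditioning changes error probabilities by at most $1/d$, so it suffices to work with unconditioned $W$.

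*The advantage.* Let $F_*$ be the prediction observable of round $T+1$, and let $\rho_T$ be the learner's state after round $T$. Put
$$\varphi(s)=\mathbb E\operatorname{tr}\rho_TF_*(sa+n_{T+1}).$$
The error probability is $\frac12-\frac14(\varphi(1)-\varphi(-1))$.

Fix $s$, apply the preceding lemmas to $F(n)=F_*(sa+n)$, and set
$$f(W)=\sigma^{-1}\mathbb E[\xi_{T+1}\operatorname{tr}\rho_TF(n_{T+1})\mid W].$$
Gaussian integration by parts gives $\varphi'(s)=\mathbb E\langle f,a\rangle$ and $A^Tf=\bar h^0$. By (5), $|f|\le1/\sigma$ and $|\bar h^0|\le1$.

Let $c_k=\mathbb E\langle f,E_{2k}a\rangle$. By (1), $c_k+c_{k+1}=\mathbb E\langle\bar h^0,K_{2k+1}^Ta\rangle$. Telescoping gives
$$\varphi'(s)=c_0=\sum_{k=0}^{L-1}(-1)^k\Big(1-\frac kL\Big)(c_k+c_{k+1})+\frac1L\sum_{k=1}^L(-1)^kc_k .$$
Put $k_0=\lceil8eT/d\rceil+1$, so that $b_k\le2^{-k}$ for $k\ge k_0$. We bound three parts in absolute value.

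- By (2), the terms of the first sum with $k<k_0$ contribute at most $\sqrt{2k_0}\,|a|$.
- By Lemma 7, its remaining terms contribute at most $2|a|$.
- By (2), the second sum, with its factor $1/L$, is at most $\sqrt{2/L}\,|a|/\sigma\le2|a|$.

Hence $|\varphi'(s)|=O(|a|\sqrt{1+T/d})$. Integrate over $s\in[-1,1]$ and average over the past labels. ∎

## 4 Performance Comparison

### 4.1 Classification Accuracy with Small Classical Memory

The upper bound is a minibatch version of the acceleration result of Jain *et al.* [2018]. We include a proof that accounts for finite precision.

**Theorem 2 (Matching Classical Bound).** *Let $d$ be large, $2\le\kappa\le d$ and $1\le\Delta\le d$. A classical learner with $O(d\log d)$ bits has expected error at most $1/4$ after $O(d\sqrt\kappa)$ examples, on every distribution in $\mathcal P(\kappa,\Delta)$.*

*Proof.* Write $|w|_\Sigma^2=w^T\Sigma w$ and $w_*=\Sigma^{-1}a$. Let $\mu=1/(10\kappa)$ and $\beta=(1-\sqrt\mu)/(1+\sqrt\mu)$. Starting from $w_0=w_{-1}=0$, iterate
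$$v_k=w_k+\beta(w_k-w_{k-1}),\qquad w_{k+1}=v_k-(\hat\Sigma_kv_k-a)/10 .$$
Here $\hat\Sigma_k$ is the empirical second moment of $m$ fresh residuals $x-ya$. The product $\hat\Sigma_kv_k$ is accumulated in one vector.

With $\Sigma$ in place of $\hat\Sigma_k$, the standard bound for this method is $|w_k-w_*|_\Sigma^2\le2(1-\sqrt\mu)^k|w_*|_\Sigma^2$ [Nesterov, 2004]. Sampling adds martingale differences with conditional covariance at most $2|v_k|_\Sigma^2\Sigma/(100m)$.

Along an eigenvector of $\Sigma/10$ with eigenvalue $\theta$, the error recursion has coefficients $p=(1+\beta)(1-\theta)$ and $-q=-\beta(1-\theta)$. The squares of its impulse response sum to
$$\frac{1+q}{(1-q)(1+q-p)(1+q+p)}\le\theta^{-2}.$$
So the total response to the noise has mean squared $\Sigma$-norm at most
$$\frac{2d}{m}\max_k\mathbb E|v_k|_\Sigma^2\le\frac{18d}{m}\max_k\mathbb E|w_k|^2_\Sigma .$$
Take $m$ to be a large constant times $d$. The triangle inequality bounds the last maximum by $O(|w_*|_\Sigma^2)$. After $O(\sqrt\kappa)$ iterations, $|w_k-w_*|_\Sigma\le|w_*|_\Sigma/2$ with probability at least $0.99$.

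Rounding all stored coordinates to multiples of $d^{-10}$ adds a response of norm $O(d^{-6})$, which these estimates absorb. By Markov's inequality, no stored coordinate exceeds $d^{10}$ in absolute value, except with probability $o(1)$. Thus $O(d\log d)$ bits suffice.

On the good event, $w_k^Ta/|w_k|_\Sigma\ge\sqrt3/2$, so $\operatorname{sign}(w_k^Tx)$ has error below $0.2$. ∎

Take $\Delta=1$, $\kappa$ above an absolute constant, and $d\ge\kappa^C$. By Theorems 1 and 2, error $1/4$ requires $\Theta(d\sqrt\kappa)$ examples for every memory size between a constant times $d\log d$ and $d^2/\kappa^C$. This holds whether the memory is classical or quantum.

### 4.2 Cumulative Error Rate of PAM

Hard margin PAM [Nguyen *et al.*, 2011] starts from $w=0$ and $\Omega=I$. When $\ell=1-yw^Tx$ is positive, it sets $q=x^T\Omega^{-1}x$ and updates
$$w\leftarrow w+(\ell/q)\,y\,\Omega^{-1}x,\qquad\Omega\leftarrow\Omega+xx^T .$$

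**Theorem 3 (PAM Mistake Bound).** *Let $\kappa\le d\le T\le d^2$ and $\Delta^2=32\ln d$. For every distribution in $\mathcal P(\kappa,\Delta)$, the following holds with probability $1-O(d^{-2})$. The first $T$ examples are linearly separable, and PAM in exact arithmetic makes $O(\sqrt{Td\log d}+d\log d)$ mistakes on them.*

*Proof.* Let $u=2\Sigma^{-1}a/(a^T\Sigma^{-1}a)$. Then $|u|^2\le4\kappa/\Delta^2\le d$, and $yu^Tx$ is Gaussian with mean $2$ and variance at most $4/\Delta^2$. With the stated probability, all examples satisfy $1\le yu^Tx\le3$ and $|x|^2=O(d)$.

Consider the potential $(w-u)^T\Omega(w-u)$. The weight update lowers it by at least $\ell^2/q$ and makes $yw^Tx=1$. The matrix update then raises it by at most $4$. Hence $\sum\ell^2/q\le5T$, where the sum is over updates. Also $\sum\ln(1+q)=\ln\det\Omega=O(d\log d)$.

There are therefore $O(d\log d)$ mistakes with $q>1$. Every mistake has $\ell\ge1$. By Cauchy-Schwarz, the mistakes with $q\le1$ number at most $(\sum1/q)^{1/2}(\sum q)^{1/2}=O(\sqrt{Td\log d})$, where both sums are over those mistakes. ∎

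Now fix $0<\delta<1$ and let $d$ be large. Take $\kappa=d^{\delta/C}$, $\Delta^2=32\ln d$ and $T=\lfloor c\,d\sqrt\kappa/\ln d\rfloor$, for a small constant $c$. Under the prior of Theorem 1, PAM has cumulative error rate $O(\kappa^{-1/4}\log d)$ with high probability. Every learner with $d^{2-\delta}$ qubits has expected cumulative error rate at least $0.49$. This includes every diagonal, low-rank or sketched variant of PAM that fits in that memory.

## 5 Conclusion

For Gaussian classes with constant separation and large $\kappa\le d^{1/C}$, a learner with at most $d^2/\kappa^C$ qubits needs the same order of examples as an accelerated first-order method. On streams with logarithmic squared separation, this gives explicit data conditions under which PAM is decisively better than every such learner.

We have not optimized $C$, and the proof does not locate the exact memory threshold. It also does not cover larger condition numbers, the noiseless regression problem of Sharan *et al.* [2019], or examples supplied in quantum superposition.
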